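# Markov Chain Approximation of the Least Average Cost per Unit Time for Degenerate Reflected Diffusions in a Rectangle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average cost problem is considered for a possibly degenerate controlled diffusion in a hyper-rectangle, with controlled, strictly inward, sticky reflection. Kushner compared the limits of his approximating chains with continuous feedback controls having unique solutions and unique invariant measures. We enlarge his chain by allowing the controller small changes in its local mean and covariance. For merely continuous data, the minimum costs then converge to the least cost over all relaxed controls and all initial states, and every weak limit of the stationary optimal chains attains it. No uniqueness, ergodicity, nondegeneracy or convexity is assumed. For the original chain the statement is false.

For Lipschitz dynamics and $C^{1,1}$ reflection directions, the limits obtainable from consistent chains (rare long jumps allowed) fill exactly the interval between the infimum and supremum of the optimal cost over initial states. If the costs are also regular and the finite time values have bounded oscillation, the original chain has error $O(1/\log(1/h))$, and this order is attained.

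**1. Introduction.** This paper concerns the convergence of Markov chain approximations to an average cost control problem whose diffusion may degenerate. Let $G\subset R^r$ be an open hyper-rectangle and $w(\cdot)$ a Wiener process. The model is the reflected diffusion of Stroock and Varadhan [1],

$$dx=I_G(x)[f(x,u)dt+\sigma(x)dw]+I_{\partial G}(x)g(x,u)dt,\tag{1}$$

where $g$ points into $G$. The cost is

$$\limsup_{t\to\infty}\frac1tE\int_0^t[I_G(x_s)k(x_s,u_s)+I_{\partial G}(x_s)k_0(x_s,u_s)]ds.\tag{2}$$

Let $\bar\gamma(x)$ be the infimum of (2) over relaxed controls when $x_0=x$, and put $\gamma_-=\inf_x\bar\gamma(x)$, $\gamma_+=\sup_x\bar\gamma(x)$.

Kushner [2] approximated this problem by a controlled chain on a grid of mesh $h$, with minimum cost $\bar\gamma^h$. He assumed nondegeneracy normal to the boundary, a single recurrence class and a convexity condition. He showed that the weak limits of the optimal chains are stationary solutions of (1). His optimality theorem [2, Theorem 4] says that they do at least as well as each continuous feedback control for which (1) has a unique solution and a unique invariant measure.

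The obstacle to a stronger statement is that the discretization error acts for an infinite time. The best stationary behavior of a degenerate diffusion may be unstable, and a chain which leaves it may never return. We prove the following.

(i) There is an explicit enlargement of Kushner's chain, locally consistent and with jumps tending to zero, for which $\bar\gamma^h\to\gamma_-$ whenever the data are continuous. Its stationary limits are optimal against every admissible process (Theorem 2). This is the main result.

(ii) The enlargement cannot be omitted. The original chain can fail even when the data are Hölder continuous, the three conditions of [2] hold, and $\bar\gamma(x)$ is constant (Theorem 5).

(iii) Let $f,\sigma$ be Lipschitz and $g$ be $C^{1,1}$. Then the possible limits for consistent chains form exactly $[\gamma_-,\gamma_+]$, where consistency permits rare long jumps. With regular costs and finite time values of bounded oscillation, the original chain has error $O(1/\log(1/h))$, and this is sharp (Theorems 4 and 5).

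In Kushner and Dupuis [3, Chapter 11], the passage to larger comparison classes rests on nearly optimal controls with the uniqueness properties used in [2]. Recent approximation theorems [4], [5] allow all admissible controls, but assume nondegeneracy and Lyapunov stability. For degenerate diffusions, Suresh Kumar and Desai [6] recover the least cost from a small noise limit under additional hypotheses, such as contractivity or approximability of the invariant measures. The existence of optimal stationary processes is known from linear programming [7]. These programs have been approximated under further conditions [8], and by moment relaxations for polynomial data [9]. Finite time convergence with controlled reflection is known in smooth domains [10], [11]. Theorem 2 needs no hypothesis of these kinds.

Several ideas are borrowed. Transition probabilities ranging over intervals were used in [12] to compute invariant measures of maps. Perturbing the coefficients and then smoothing is Krylov's device [13]. His argument needs derivative bounds which are unavailable here, so we use the differentiation rule for box splines [14] to remove the Taylor remainder altogether. The proof of (iii) uses the extremal shift rule of Krasovskii and Subbotin [15] (see Averboukh [16] for Markov models), with a Lyapunov function suggested by those of Dupuis and Ishii [17].

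Section 2 describes the model and Section 3 the chains. Section 4 treats weak convergence, and Section 5 proves the optimality of the limit. Sections 6 and 7 deal with general chains, and Section 8 gives the examples.

**2. The Reflected Diffusion and a Sufficient Condition for Optimality.** Let $G=\prod_i(-l_i,l_i)$, and let $d(x)$ be the distance from $x$ to the complement of $G$. Let $\mathscr U,\mathscr U_0$ be compact metric spaces. Throughout, $\sigma$ is continuous on $\bar G$, the functions $f,k$ are continuous on $\bar G\times\mathscr U$, and the boundary data $g,k_0$ are extended continuously to $\bar G\times\mathscr U_0$. On each closed face, $g$ has a positive component along the inner normal to that face.

By compactness, this component is bounded below near the face. Hence there is $\kappa\in(0,1]$ such that

$$d(x+tv)\ge\kappa t\quad\text{for }x\in\bar G,\ v\in\operatorname{conv}g(x,\mathscr U_0),\ 0\le t\le\kappa.\tag{3}$$

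The letters $c,C$ denote positive constants depending only on the data.

Let $U$ be the disjoint union of $\mathscr U$ and $\mathscr U_0$. For $a\in\mathscr U$ put $b=f$ and $A=\sigma\sigma'$. For $a\in\mathscr U_0$ put $b=g$, $A=0$ and $k=k_0$. Define

$$\mathscr L^a\phi(x)=b(x,a)\cdot\nabla\phi(x)+\tfrac12\operatorname{tr}[A(x,a)\nabla^2\phi(x)].$$

An *admissible process* consists of a continuous adapted $\bar G$-valued process $x_t$ and a progressively measurable process $m_t$ of probability measures on $U$. We require that $m_t(\mathscr U_0)=0$ for almost all $t$ with $x_t\in G$, and that

$$\phi(x_t)-\int_0^t\!\!\int\mathscr L^a\phi(x_s)m_s(da)ds\tag{4}$$

be a martingale for each smooth $\phi$. Every solution of (1) is admissible. One of the conditions in [2] is

(A1) *$(\sigma\sigma')_{ii}>0$ on the faces $x_i=\pm l_i$.*

Under (A1), the occupation time formula gives $m_t(\mathscr U)=I_G(x_t)$ for almost all $t$, so that (4) is just (1) with relaxed controls. We do not assume (A1).

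Put $K_t=\int_0^t\int k(x_s,a)m_s(da)ds$. With infima over the admissible processes starting at $x$, define

$$V_T(x)=\inf EK_T,\qquad\bar\gamma(x)=\inf\limsup_{T\to\infty}EK_T/T.$$

Suppose that a smooth function $\Psi$ and a number $\lambda$ satisfy

$$\mathscr L^a\Psi(x)+k(x,a)\ge\lambda\quad\text{on }(\bar G\times\mathscr U)\cup(\partial G\times\mathscr U_0).\tag{5}$$

The martingale (4) for $\Psi$ has quadratic variation $O(t)$. Therefore, for every admissible process,

$$EK_T\ge\lambda T-2\max_{\bar G}|\Psi|,\qquad\liminf_{T\to\infty}K_T/T\ge\lambda\quad\text{w.p.1.}\tag{6}$$

**3. Discretization.** A *chain* has a finite set of nodes in $\bar G$, and a compact set of actions at each node $y$. An action is a pair $(a,q)$, where $a\in U$ determines the cost rate $k(y,a)$ and $q(z)\ge0$ is the rate of jumping to the node $z$. Write $\mathscr L^q\phi(y)=\sum_zq(z)[\phi(z)-\phi(y)]$. Admissible processes and minimum costs are defined as before, with relaxed choices of the action, and $m_t$ denotes the distribution of the component $a$.

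The chain has *error* $\varepsilon$ if the following three conditions hold.

(C1) Every point of $\bar G$ is within $\varepsilon$ of a node.

(C2) At each node $y$, all of $\mathscr U$ or all of $\mathscr U_0$ occurs among the actions. Elements of $\mathscr U_0$ occur only if $d(y)\le\varepsilon$.

(C3) For each action at $y$, none of the following exceeds $\varepsilon$:

$$\Big|\sum_zq(z)(z-y)-b(y,a)\Big|,\quad\Big|\sum_zq(z)(z-y)(z-y)'-A(y,a)\Big|,\quad\sum_zq(z)|z-y|^3.$$

A family of chains is *consistent* if its errors $\varepsilon_h$ tend to zero. Its minimum costs are written $V_T^h(y)$ and $\bar\gamma^h(y)$. A *system* is either a chain or the diffusion, and the diffusion is assigned error zero.

Suppose that the sides of $G$ are multiples of $h$. Let $\mathbb L$ be the translate of $h\mathbb Z^r$ containing the corners, and put $\bar G_h=\mathbb L\cap\bar G$. For $v\in\mathbb Z^r$ write

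$$D_v\phi(y)=\frac{\phi(y+hv)-\phi(y)}h,\qquad D_v^2\phi(y)=\frac{\phi(y+hv)+\phi(y-hv)-2\phi(y)}{h^2}.$$

When $\sigma\sigma'$ is diagonal, *Kushner's chain* (Interpolation 2 of [2]) uses $\mathscr U$ at interior nodes and $\mathscr U_0$ at boundary nodes. Its generator is $\sum_{i,\pm}b_i^\pm D_{\pm e_i}+\frac12\sum_iA_{ii}D_{e_i}^2$, where $b_i^\pm$ are the positive and negative parts of $b_i$. Its error is $O(h)$. Another condition in [2], which we also do not assume, is

(A2) *Each stationary pure Markov control gives the chain a single recurrence class.*

*The enlarged chain.* Now let $\sigma$ be arbitrary. Let $\omega$ be the modulus of continuity in $x$ of $(b,A)$, uniform in $a$, and let $\omega_k$ be that of $k$. Both are subadditive. Put

$$\ell=h^{1/(4r+8)},\qquad\delta=(\omega(\ell)+\ell)^{1/2},\qquad N=\lceil\ell^{-4}\rceil,$$

and let $\mathscr V$ be the set of nonzero $v\in\mathbb Z^r$ with all $|v_i|\le N$. Then

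$$\sum_{v\in\mathscr V}h|v|\le CN^{r+1}h\le C\ell^4.\tag{7}$$

At $y\in\bar G_h$ the controller chooses $a\in U$, where $a\in\mathscr U_0$ is permitted only if $d(y)\le\delta$. The controller also chooses a node $y^*$ with $|y^*-y|\le\ell$, and numbers $p_{i,\pm}\ge0$, $s_v\ge0$ with

$$|p_{i,\pm}-b_i^\pm(y,a)|\le\delta,\qquad\Big|\sum_{v\in\mathscr V}s_vvv'-A(y,a)\Big|\le\delta.\tag{8}$$

The generator is

$$\mathscr L^q\phi(y)=\sum_{i,\pm}p_{i,\pm}D_{\pm e_i}\phi(y)+\tfrac12\sum_vs_vD_v^2\phi(y)+[\phi(y^*)-\phi(y)].\tag{9}$$

Choices giving positive rate to a jump out of $\bar G$ are excluded. From now on $h$ is small.

Every nonnegative definite matrix $A$ in a bounded set has a representation

$$A=\sum_vs_vvv'+R,\qquad s_v\ge0,\quad\sum_vs_v|v|^2\le C,\quad|R|\le C\ell^4.\tag{10}$$

To get it, replace each unit eigenvector in the spectral decomposition by the nearest point of $N^{-1}\mathbb Z^r$. Thus all of $\mathscr U$ occurs when $d(y)>\delta$. When $d(y)\le\delta$, all of $\mathscr U_0$ occurs, with $p_{i,\pm}=b_i^\pm$ and $s_v=0$. The jumps have length at most $\ell$, and their total rate is at most $Ch^{-2}$. By (8), the error is $O(\delta)$, so the enlarged chains are consistent.

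**Lemma 1.** *For the enlarged chain there are a number $\bar\gamma^h$ and a function $W$ such that*

$$\min_{(a,q)}[\mathscr L^qW(y)+k(y,a)]=\bar\gamma^h,\quad y\in\bar G_h,\tag{11}$$

$$\max|W|\le\exp(C\ell^{-1}\log(1/\ell)).\tag{12}$$

*Proof.* The value $W_\lambda$ for discount rate $\lambda$ satisfies $\min[\mathscr L^qW_\lambda+k]=\lambda W_\lambda$ and $|\lambda W_\lambda|\le\max|k|$. Put $F=\max W_\lambda-W_\lambda\ge0$. An action at $y$ containing a given $y^*$ yields

$$-2\max|k|\le\mathscr L^qW_\lambda(y)\le Ch^{-2}F(y)-F(y^*).$$

Hence $1+F(y^*)\le Ch^{-2}(1+F(y))$. Every node can be reached from a zero of $F$ in at most $C/\ell$ steps of length at most $\ell$. So $F$ satisfies (12), uniformly in $\lambda$. Let $\lambda\to0$ along a subsequence, and take $W=-\lim F$ and $\bar\gamma^h=\lim\lambda\max W_\lambda$. Q.E.D.

By (11), $\bar\gamma^h$ is the minimum cost from every node. Let $\xi^h(\cdot)$ be the chain under a minimizer in (11), started from any of its invariant measures. It is stationary, with mean cost rate $\bar\gamma^h$.

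**4. Weak Convergence.** Paths carry the Skorokhod topology. The measures $m_t(da)dt$ carry the compact topology of weak convergence on bounded time intervals. The next theorem is the relaxed control form of Theorems 1 to 3 of [2].

**Theorem 1.** *Take admissible processes for a sequence of systems whose errors tend to zero, with arbitrary initial laws. The laws of $(x,m)$ are tight, and every limit is admissible for the diffusion. Along a convergent subsequence, $EK_T$ converges to the cost of the limit. Limits of stationary processes are stationary.*

*Proof.* The drift terms and predictable quadratic variations are uniformly Lipschitz in $t$, so Aldous' criterion gives tightness. By (C3), the expected number of jumps larger than $\eta$ on $[0,T]$ is at most $\varepsilon T/\eta^3$. The limits therefore have continuous paths.

Taylor's formula and (C3) give $|\mathscr L^q\phi-\mathscr L^a\phi|\le C_\phi\varepsilon$. The expression (4), the cost $K_T$ and the time shifts are continuous at each $(x,m)$ with $x(\cdot)$ continuous. Thus the martingale property, the mean cost and stationarity pass to the limit. Finally, $\int_0^Td(x_t)m_t(\mathscr U_0)dt\le\varepsilon T$, so this integral vanishes in the limit. Q.E.D.

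We use three standard facts [18, Theorems 1.2.10, 6.1.2, 12.1.10]. Solutions of a martingale problem remain solutions after conditioning at a stopping time. They can be concatenated at a stopping time. A map with compact graph and nonempty values has a Borel selection.

By Theorem 1, the admissible laws of the diffusion form a compact set. By (C2) and Theorem 1, every system has, for each initial state and each $(u,\alpha)\in\mathscr U\times\mathscr U_0$, an admissible law with $m_t$ carried by $\{u,\alpha\}$. We fix a Borel selection of these laws and say that they *use the pair* $(u,\alpha)$.

Conditioning, and concatenation with a Borel selection of optimal laws, give

$$V_{T+S}(x)=\min E[K_T+V_S(x_T)].\tag{13}$$

For chains this is classical. Applying the same operations at times $T,2T,\dots$ gives, for every system,

$$\min_yV_T(y)/T\le\bar\gamma(x)\le\max_yV_T(y)/T,\tag{14}$$

with a supremum in place of the maximum if it is not attained.

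**5. Optimality of the Limit.** We will turn the solution of (11) into a smooth solution of (5). Since (12) allows $W$ to be exponentially large, a Taylor remainder could not be controlled. We instead use an interpolation whose derivatives are exact averages of the differences of $W$.

**Lemma 2.** *For small $h$ there is a smooth $\Psi$ satisfying (5) with $\lambda=\bar\gamma^h-C\omega_k(\ell)-h$.*

*Proof.* Let $\varphi(z)$ be the multiple of $\exp[-(1+|z|^2/\ell^6)^{1/2}]$ whose integral is $h^r$. Then $|\nabla\varphi|\le\ell^{-3}\varphi$. Define commuting averaging operators by $S_v\phi(z)=\int_0^1\phi(z+thv)dt$, and put

$$B=\Big(\prod_{v\in\mathscr V}S_v\Big)\varphi.$$

Define $B_v$ by omitting the factor $S_v$, and $B_{vv}$ by omitting both $S_v$ and $S_{-v}$. By (7), all these functions are averages of translates of $\varphi$ through distances at most $C\ell^4$. Hence, uniformly in the argument and in $v$,

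$$B,\ B_v,\ B_{vv}=(1+O(\ell))\varphi,\qquad|\nabla B_v|\le\ell^{-3}B_v.\tag{15}$$

The factor $S_{e_1}\cdots S_{e_r}$ averages over a grid cell, so $\sum_{y\in\mathbb L}B(z-y)=1$ for every $z$.

Extend $W$ by zero to $\mathbb L$, and put $\Phi(z)=\sum_yB(z-y)W(y)$. With $\partial_v=v\cdot\nabla$, we have $\partial_vS_v=D_v$ and $\partial_v^2S_vS_{-v}=D_v^2$. Summation by parts gives

$$\partial_v\Phi(z)=\sum_yB_v(z-y)D_vW(y),\qquad\partial_v^2\Phi(z)=\sum_yB_{vv}(z-y)D_v^2W(y).\tag{16}$$

Define $\Psi(x)=\Phi((1-\ell)x)$. Fix $(x,a)$ as in (5), put $z=(1-\ell)x$, and represent $(1-\ell)^2A(x,a)$ as in (10). Since $\partial_{e_i}+\partial_{-e_i}=0$, for any constant $C_1$ we have

$$\mathscr L^a\Psi(x)=\sum_{i,\pm}[(1-\ell)b_i^\pm(x,a)+C_1\ell]\,\partial_{\pm e_i}\Phi(z)+\tfrac12\sum_vs_v\partial_v^2\Phi(z)+\tfrac12\sum_{i,j}R_{ij}\partial_{e_j}\partial_{e_i}\Phi(z).$$

Apply (16) to the first two sums. For the third, differentiate the first identity in (16). The resulting coefficient of $D_{e_i}W(y)$ is $\frac12\sum_jR_{ij}\partial_{e_j}B_{e_i}(z-y)$. By (10) and (15), we can fix $C_1$ so that this is at most $C_1\ell B_{e_i}(z-y)$ in absolute value. All the combined coefficients are then nonnegative, and

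$$\mathscr L^a\Psi(x)=\sum_{y\in\mathbb L}B(z-y)\Big[\sum_{i,\pm}p_{i,\pm}(y)D_{\pm e_i}W(y)+\tfrac12\sum_vs_v(y)D_v^2W(y)\Big].\tag{17}$$

Here $s_v(y)=s_vB_{vv}(z-y)/B(z-y)$. By (10) and (15),

$$0\le p_{i,\pm}(y)=b_i^\pm(x,a)+O(\ell),\qquad\sum_vs_v(y)vv'=A(x,a)+O(\ell).$$

Let $l=\min_il_i$, so that $d(z)\ge l\ell$. First suppose that $|y-z|\le l\ell/2$. By (7), $y$ and all the points $y+hv$ lie in $G$. Also $|y-x|\le C\ell$, and so (8) holds because $C(\omega(\ell)+\ell)\le\delta$. If $a\in\mathscr U_0$, then $x\in\partial G$ and $d(y)\le C\ell\le\delta$.

Thus the bracket in (17) equals $\mathscr L^qW(y)$ for an action $(a,q)$ of the enlarged chain, with $y^*=y$. By (11), it is at least

$$\bar\gamma^h-k(y,a)\ge\bar\gamma^h-k(x,a)-C\omega_k(\ell).$$

For the other $y$, the bracket is at most $Ch^{-2}\max|W|$ in absolute value. Since $B(z-y)\le C(h/\ell^3)^re^{-|z-y|/\ell^3}$ and $h\le\ell^3$, these points have total weight at most $Ce^{-c/\ell^2}$. Consequently

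$$\mathscr L^a\Psi(x)+k(x,a)\ge\bar\gamma^h-C\omega_k(\ell)-Ce^{-c/\ell^2}(1+h^{-2}\max|W|).$$

By (12), the last term is smaller than $h$ in absolute value for small $h$. Q.E.D.

**Theorem 2.** *Assume only the continuity and inward pointing conditions of Section 2. For the enlarged chains, $\bar\gamma^h\to\gamma_-$, and for small $h$*

$$\gamma_-\ge\bar\gamma^h-C\omega_k(\ell)-h.\tag{18}$$

*Every weak limit of the $\xi^h(\cdot)$ and their controls is a stationary admissible process for which $K_T/T\to\gamma_-$ w.p.1. Every admissible process, with any initial law, satisfies $\liminf K_T/T\ge\gamma_-$ w.p.1.*

*Proof.* Lemma 2 and (6) give (18). By Theorem 1, every sequence $h\to0$ has a subsequence along which the processes converge and $\bar\gamma^h$ tends to some $\gamma^*$. The limit is stationary and admissible, with $EK_1=\gamma^*$.

By the ergodic theorem, $K_T/T$ converges w.p.1 to a bounded variable $Z$ of mean $\gamma^*$. The conditional law given $x_0$ is admissible and has cost $E[Z\mid x_0]$. Hence $\gamma^*\ge\gamma_-$, and (18) gives equality. Thus $\bar\gamma^h\to\gamma_-$.

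Lemma 2 and the second part of (6) now prove the last assertion. In particular $Z\ge\gamma_-$, so $Z=\gamma_-$ w.p.1. Q.E.D.

*Remarks.* If $\sigma\sigma'$ is diagonal, the same proof works with $\mathscr V=\{\pm e_i\}$ and $\ell=h^{1/4}$, since (7) holds and $R=0$ in (10). The proof also allows $\sigma$ to depend continuously on the control.

The transition rates do not depend on $k$. Consider the convex sets of joint laws of state and control under the stationary processes of the chain and of the diffusion. Theorem 2 says that their support functions converge. Their images under any finite list of continuous test functions therefore converge in Hausdorff distance. In this sense every stationary regime of the diffusion, stable or not, is approximated.

The estimate (18) is one-sided. We do not claim that the limit process is Markov.

**6. A Finite Time Comparison.** We turn to arbitrary consistent chains, including Kushner's. The following conditions are understood to hold uniformly in the controls.

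(A3) *$f$ and $\sigma$ are Lipschitz in $x$, and $g$ is $C^{1,1}$ in $x$.*

(A4) *$k$ is Lipschitz in $x$, and $k_0$ is $C^{1,1}$ in $x$.*

Both are assumed in this section. Let $\rho>0$ be small, put $\theta=\rho^6$ and $\tau=\theta^3$, and consider systems with error $\varepsilon\le\tau^6=\rho^{108}$.

For an admissible process starting at $x$, let $s(t)=\int_0^tm_{t'}(\mathscr U)dt'$ and $L(t)=t-s(t)$ be the interior and boundary times. A *step* is the part of the process up to

$$\varsigma=\theta\wedge\inf\{t:s(t)\ge\tau\}\in[\tau,\theta].$$

By (C3), $x_t=x+\int_0^t\int b\,dm\,dt'+M_t+O(\varepsilon t)$, where $M$ is the martingale part. Let $\Gamma=\{\sup_{t\le\varsigma}|M_t|\le\kappa\theta/4\}$.

**Lemma 3.** *$P(\Gamma^c)\le C\tau^2$. On $\Gamma$ we have $s(\varsigma)=\tau$ and $\sup_{t\le\varsigma}|x_t-x|\le C\theta$. The variables $M_\varsigma$ and $\sigma(x)w_\tau$ can be coupled with mean square difference at most $C\tau\rho^2$.*

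*Proof.* We use the Burkholder–Rosenthal inequality

$$E\sup|M|^p\le C_pE\Big[(\operatorname{tr}\langle M\rangle)^{p/2}+\sum|\Delta M|^p\Big].$$

For $p=4,12$, (C3) bounds the right side over one step by $C(\tau^{p/2}+\varepsilon)$. Thus $E|M_\varsigma|^4\le C\tau^2$ and $P(\Gamma^c)\le C\tau^6/\theta^{12}=C\tau^2$.

On $\Gamma$ the bound on $x_t-x$ is immediate. Suppose also that $s(\varsigma)<\tau$. Then $L(\theta)>\theta-\tau$, so there is $t\le\theta$ with $L(t)\ge\theta/2$ and $d(x_t)\le\varepsilon$. But

$$x_t=x+L(t)v+M_t+O(\theta^2)$$

for some $v\in\operatorname{conv}g(x,\mathscr U_0)$. By (3), $d(x_t)\ge\kappa\theta/4-C\theta^2>\varepsilon$, a contradiction.

Let $\phi$ be 1-Lipschitz, and put $H(s,z)=E\phi(z+\sigma(x)w_{\tau-s}+\theta^2Z)$, where $Z$ is an independent standard normal vector. The second and third space derivatives of $H$ are $O(\theta^{-2})$ and $O(\theta^{-4})$. Itô's formula, the backward heat equation and (C3) give

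$$|EH(s(\varsigma),M_\varsigma)-H(0,0)|\le C\tau\theta^{-2}E\sup_{t\le\varsigma}|x_t-x|+C\varepsilon\theta^{-4}\le C\theta^2.$$

Removing the smoothing, and allowing for $\Gamma^c$, gives $|E\phi(M_\varsigma)-E\phi(\sigma(x)w_\tau)|\le C\theta^2$. By Kantorovich duality there is a coupling whose difference $Y$ has $E|Y|\le C\theta^2$. Then

$$E|Y|^2\le(E|Y|)^{2/3}(E|Y|^4)^{1/3}\le C\theta^{4/3}\tau^{2/3}=C\tau\rho^2.\qquad\text{Q.E.D.}$$

We compare two processes in position, accumulated cost and elapsed time. This triple has drift $\hat b=(b,k,1)\in R^{r+2}$. Fix $\alpha_0\in\mathscr U_0$ and put $\Lambda=2+\max|g|/\kappa$. For a nonnegative measure $\nu$ on $\mathscr U_0$ of mass at most $\Lambda$, set

$$p_\nu(x)=\hat b(x,\alpha_0)-\int\hat b(x,\alpha)\nu(d\alpha).$$

One can think of $\nu$ as reflection which the first process has used and the second has yet to use.

Write $\langle z\rangle=(|z|^2+\rho^2)^{1/2}$ and $[p]=(|p|^2+\eta^2)^{1/2}$. Fix $\eta>0$ so small that $2\eta[p_\nu(x)]\le(\kappa/4)^2$ for all $\nu,x$. For $z\in R^{r+2}$ define

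$$\psi_\nu(x,z)=\langle z\rangle[p_\nu(x)]-z\cdot p_\nu(x),\qquad\psi=\min_\nu\psi_\nu.$$

Since $p_\nu$ is bounded, and vanishes for the unit mass at $\alpha_0$,

$$c\langle z\rangle\le\psi(x,z)\le\eta\langle z\rangle.\tag{19}$$

**Lemma 4.** *There is $\kappa_1>0$, independent of $\rho$, with the following property. Let $x,y\in\bar G$, and let $z$ have position component $y-x$, with $\langle z\rangle\le\kappa_1$. Let $\nu$ attain $\psi(x,z)$, and put $\pi=\nabla_z\psi_\nu(x,z)$.*

*(a) If $d(x)<3\rho$, then $\pi\cdot\hat b(x,\alpha)\ge0$ for every $\alpha\in\mathscr U_0$.*

*(b) If $d(y)<3\rho$, then $\pi\cdot\hat b(x,\alpha)\le0$ for some $\alpha\in\mathscr U_0$.*

*(c) We have $|\pi|\le C$. There is $\pi_0$ with $|\pi_0|\le C\langle z\rangle$ such that, for all $\zeta$ and all $x+\xi\in\bar G$,*

$$\psi(x+\xi,z+\zeta)\le\psi(x,z)+\pi_0\cdot\xi+\pi\cdot\zeta+C\big(\langle z\rangle|\xi|^2+|\zeta|^2/\langle z\rangle\big).$$

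*Proof.* Put $p=p_\nu(x)$, $\mu=\langle z\rangle/[p]$ and $e=z-\mu p$. Then $\pi=e/\mu$, and the gradient of $\psi_\nu$ with respect to $p$ is $-e$. Direct expansion and (19) give

$$|e|^2+\rho^2+\eta^2\mu^2=2\mu\psi\le2\eta[p]\mu^2.$$

Thus $|e|$ and $\rho$ are at most $\kappa\mu/4$. Since $\mu\le\kappa_1/\eta$, we may suppose that $\Lambda\mu\le\kappa$.

Suppose that $\nu$ has mass $\Lambda$. The position component of $z=\mu p+e$ shows that $x$ is within $\mu(\max|g|+\kappa/4+C|z|)$ of $y+\mu\int g(y,\alpha)\nu(d\alpha)$. By (3), for small $\kappa_1$,

$$d(x)\ge\mu(2\kappa-\kappa/4-C|z|)\ge\kappa\mu\ge4\rho.$$

So in case (a), mass can be added to $\nu$ at any $\alpha$. Minimality gives $e\cdot\hat b(x,\alpha)\ge0$.

If $\nu=0$, then $y$ is within $\kappa\mu/4$ of $x+\mu g(x,\alpha_0)$, and $d(y)\ge3\kappa\mu/4\ge3\rho$. So in case (b), $\nu\ne0$. Comparison with $(1-t)\nu$ gives $\int e\cdot\hat b(x,\alpha)\nu(d\alpha)\le0$, which proves (b).

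For (c), use $\psi\le\psi_\nu$ and

$$\langle z+\zeta\rangle\le\langle z\rangle+\frac{z\cdot\zeta}{\langle z\rangle}+\frac{|\zeta|^2}{2\langle z\rangle}.$$

Expand $p_\nu$ and $[p_\nu]$, which are uniformly $C^{1,1}$. Bound the cross terms by $|\xi||\zeta|\le\langle z\rangle|\xi|^2+|\zeta|^2/\langle z\rangle$. Q.E.D.

**Theorem 3.** *Assume A3 and A4. Let $V_T,\tilde V_T$ be the values of two systems with errors at most $\varepsilon$. For any states $x,y$ of these systems and any $T>0$,*

$$|V_T(x)-\tilde V_T(y)|\le Ce^{CT}(|x-y|+\varepsilon^{1/108}).$$

*Proof.* It suffices to take $\varepsilon$ small and positive, and $\rho=\varepsilon^{1/108}$. Fix an admissible process of the first system, and cut it into successive steps. We construct a process of the second system, marked by tildes, one step at a time. After $n$ steps let $t_n,\tilde t_n$ be the elapsed times, and put

$$z_n=(\tilde x_{\tilde t_n}-x_{t_n},\ \tilde K_{\tilde t_n}-K_{t_n},\ \tilde t_n-t_n).$$

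Write $x,y,z$ for the current positions and difference, and suppose that $\langle z\rangle\le\kappa_1$. Choose $\nu,\pi$ as in Lemma 4. Let $u$ and $\alpha$ minimize $\pi\cdot\hat b(x,\cdot)$ over $\mathscr U$ and $\mathscr U_0$, all choices being Borel. The next step of the second process uses the pair $(u,\alpha)$. The next step of the first has its conditional law given its own past.

Couple the two martingale increments optimally in mean square, and draw each step from its conditional law given its increment. Optimal couplings can be chosen measurably in their marginals [19, Corollary 5.22]. The construction preserves the law of the first process, and the second is admissible by concatenation. By Lemma 3 and the Lipschitz continuity of $\sigma$,

$$E|\tilde M-M|^2\le C\tau\langle z\rangle^2.$$

Here $M,\tilde M$ are the increments over the step, and expectations are conditional on the joint past.

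Let $\xi,\zeta$ be the increments of $x,z$, and put $\Delta=\varsigma+\tilde\varsigma\in[2\tau,2\theta]$. Then $\xi=M+O(\Delta)$ and $\zeta=(\tilde M-M,0,0)+O(\Delta)$. Since $\theta\le\rho^2$,

$$|E\xi|+E|\xi|^2\le CE\Delta,\qquad E|\zeta|^2\le C\langle z\rangle^2E\Delta.\tag{20}$$

On $\Gamma\cap\tilde\Gamma$, freezing the coefficients at $x$ bounds the drift part of $\pi\cdot\zeta$ above by

$$\tau\,\pi\cdot\hat b(x,u)+\tilde L(\tilde\varsigma)\,\pi\cdot\hat b(x,\alpha)-\int_0^\varsigma\!\!\int\pi\cdot\hat b(x,a)m_t(da)dt+C\langle z\rangle\Delta.$$

Both interior times equal $\tau$, so the interior terms have a nonpositive sum by the choice of $u$. If $\tilde L(\tilde\varsigma)>0$, then $d(y)\le C\theta<3\rho$, and the second term is nonpositive by Lemma 4(b). Lemma 4(a) handles the boundary part of the integral in the same way.

The complementary event contributes at most $C\theta\tau^2$ to the mean drift. Hence $E\pi\cdot\zeta\le C\langle z\rangle E\Delta$. With $\psi=\psi(x,z)$ and $\psi^*=\psi(x+\xi,z+\zeta)$, Lemma 4(c), (19) and (20) give

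$$E\psi^*\le\psi+C\psi E\Delta.$$

On $\Gamma\cap\tilde\Gamma$ we have $|\zeta|\le C\theta\le\rho/2$, so $\psi^*\ge c\psi$. Also $E[\Delta;\Gamma\cap\tilde\Gamma]\ge E\Delta/2$. If $2\lambda\theta\le1$, then $1-e^{-\lambda\Delta}\ge\lambda\Delta/2$, and therefore

$$Ee^{-\lambda\Delta}\psi^*\le\psi+(C-c\lambda/4)\psi E\Delta.$$

Fix $\lambda$ large, and then take $\rho$ small. The right side is at most $\psi$.

Let $J$ be the first $n$ with $t_n\ge T$ or $\langle z_n\rangle>\kappa_1$. After that, continue the second process with any fixed pair. The index $J$ is bounded, and $t_J+\tilde t_J\le2T+C$. We have shown that $e^{-\lambda(t_n+\tilde t_n)}\psi(x_{t_n},z_n)$, stopped at $J$, is a supermartingale. Thus

$$E\langle z_J\rangle\le Ce^{2\lambda T}\langle z_0\rangle.$$

If $t_J\ge T$, then $|\tilde K_T-K_T|\le C(|z_J|+\theta)$. The event $t_J<T$ has probability at most $E\langle z_J\rangle/\kappa_1$, and on it the costs differ by at most $CT$. So $E\tilde K_T\le EK_T+Ce^{CT}\langle z_0\rangle$. Take the infimum over the first process, and then exchange the systems. Q.E.D.

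**7. The Limits for General Chains.** Assume (A3). A continuous cost is a uniform limit of costs satisfying (A4). So Theorem 3 shows that $V_T$ is continuous, and that $\max_y|V_T^h(y)-V_T(y)|\to0$ for every consistent family and each fixed $T$.

**Lemma 5.** *Under A3, $\min_xV_T(x)/T\to\gamma_-$ and $\max_xV_T(x)/T\to\gamma_+$ as $T\to\infty$.*

*Proof.* The first limit follows from (14), (6), Lemma 2 and Theorem 2.

Let $\lambda>\gamma_+$. For each $x$ there is $T_x\ge1$ with $V_{T_x}(x)<\lambda T_x$. By continuity and compactness, the $T_x$ can be taken from a finite set, with largest element $T^*$. For $T>T^*$, (13) gives

$$V_T(x)\le\lambda T_x+\max V_{T-T_x}.$$

By induction, $\max V_T\le\lambda T+(|\lambda|+\max|k|)T^*$ for all $T$. Together with (14), this gives the second limit. Q.E.D.

**Theorem 4.** *Assume A3.*

*(a) For any consistent family and any nodes $y_h$, all limit points of $\bar\gamma^h(y_h)$ lie in $[\gamma_-,\gamma_+]$.*

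*(b) Every number in $[\gamma_-,\gamma_+]$ is the limit of the minimum costs of a consistent family satisfying A2. Thus all consistent families have one common limit if and only if $\bar\gamma(x)$ is constant.*

*(c) If A4 holds and $\sup_T(\max V_T-\min V_T)<\infty$, then for small $\varepsilon_h$*

$$\max_y|\bar\gamma^h(y)-\gamma_-|\le C/\log(1/\varepsilon_h).$$

*Proof.* For (a), apply (14) to the chain, let $h\to0$, and then use Lemma 5.

For (b), start with any consistent family. Let $T=T_h\to\infty$ so slowly that $\min V_T^h/T\to\gamma_-$ and $\max V_T^h/T\to\gamma_+$. Put $\lambda=T^{-1/2}$, and let $W$ solve the discounted equation $\min[\mathscr L^qW+k]=\lambda W$. Dynkin's formula and $|W|\le C/\lambda$ give

$$\lambda\min W-\frac C{\lambda T}\le\frac{V_T^h(y)}T\le\lambda\max W+\frac C{\lambda T}.$$

Hence $\limsup\lambda\min W\le\gamma_-$ and $\liminf\lambda\max W\ge\gamma_+$. Given $\gamma^*\in[\gamma_-,\gamma_+]$, we can therefore choose probability measures $\nu_h$ on the nodes such that $\lambda\int Wd\nu_h\to\gamma^*$.

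Add to every action a jump, at rate $\lambda$, to a node drawn from $\nu_h$. The error grows by $O(\lambda)$, so the new family is consistent. A node charged by $\nu_h$ is accessible from every node under every control, so (A2) holds. For the new generators,

$$\min[\mathscr L^qW+k]=\lambda W+\lambda\Big(\int Wd\nu_h-W\Big)=\lambda\int Wd\nu_h.$$

This constant is the new minimum average cost, which proves (b).

For (c), (14) and the hypothesis give $|V_T(x)/T-\gamma_-|\le C/T$. By Theorem 3 and (14) for the chain,

$$|\bar\gamma^h(y)-\gamma_-|\le C(1+e^{CT}\varepsilon_h^{1/108})/T.$$

Take $T$ to be a small multiple of $\log(1/\varepsilon_h)$. Q.E.D.

*Remark.* The chains in (b) make long jumps at a rate tending to zero, as (C3) permits. Theorem 2 attains $\gamma_-$ with short jumps only. We do not claim this for the rest of the interval.

**8. Examples for the Original Chain.** Let $G=(-4,4)^2$ and $\|x\|=\max(|x_1|,|x_2|)$. There is no control. Put

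$$\sigma(x)=(\|x\|-2)^+I,\quad g(x)=-x,\quad k(x)=\min\{1,(\|x\|-1)^+\},\quad k_0=1.$$

Use Kushner's chain with $h=8/n$, where $n$ is odd and large, so that the coordinates of the nodes are odd multiples of $h/2$.

Condition (A1) holds, and the convexity condition of [2] is trivial. For each drift below, every node leads to the set of nodes with $2<\|x\|<4$, and these communicate. So (A2) holds as well.

**Theorem 5.** *(a) If $f(x)=x$, then $\gamma_-=0$ but $\bar\gamma^h\to1$.*

*(b) Let $f(x)=(|x_1|^\beta,-x_2)$, with $0<\beta\le1$. Then $0\le V_T\le C$ for all $T$, so that $\bar\gamma(x)\equiv0$. If $\beta<1$, then $\liminf\bar\gamma^h>0$. If $\beta=1$, then*

$$\frac c{\log(1/h)}\le\bar\gamma^h\le\frac C{\log(1/h)}.$$

*Proof.* In (a), the process resting at the origin has cost zero. From a node with $\|x\|\le2$ the chain can only move outward. Its recurrence class therefore lies in $\{\|x\|>2-h\}$, where the cost rate is at least $1-h$.

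For (b), we first bound $V_T$. Let

$$F(x)=x_2^2-\int_0^{x_1}\frac{2t^2}{1+t^2}dt.$$

The interior generator satisfies

$$\mathscr LF\le-2x_2^2-\frac{2|x_1|^{2+\beta}}{1+x_1^2}+2[(\|x\|-2)^+]^2\le-k/2\quad\text{for }\|x\|\le5/2.$$

So the expected cost incurred before reaching $D=\{x\in\bar G:\|x\|\ge5/2\}$ is bounded, for every admissible process.

Let $H=(-2,0)\times(-2,2)$. We claim that every admissible process starting in $D$ enters $H$ with positive probability. By (A1) and the direction of $g$, it cannot stay on $\partial G$ throughout a time interval. Hence it visits the connected open set $\{2<\|x\|<4\}$, where $\sigma$ is nondegenerate.

A process with bounded coefficients and uniformly nondegenerate diffusion follows any given continuous path, to any given accuracy, with positive probability [20, Theorem I.8.5]. After localization, it follows that our process can reach the disc of radius $\eta/2$ about $(-2-\eta,0)$. In the next $3\eta$ time units, the drift moves it to the right by between $3\eta$ and $9\eta$. The noise, stopped at distance $20\eta$ from $(-2,0)$, has variance $O(\eta^3)$. Taking $\eta$ small proves the claim.

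The admissible laws starting in $D$ form a compact set, and the probability of entering $H$ before a given time is lower semicontinuous. So there are $t_0,p_0>0$ such that each of these processes enters $H$ before $t_0$ with probability at least $p_0$.

From each point of $\bar H$ there is a solution of $\dot x=f(x)$ which stays in $\bar H$, and it is admissible. Take any admissible process, and switch to this solution on reaching $\bar H$. Regard a visit to $D$ and the following $t_0$ time units as one trial. The expected number of trials is at most $1/p_0$. The expected cost of each trial, and of each period outside the trials, is bounded. Hence $V_T\le C$. For $\beta=1$, Theorem 4(c) now gives the upper bound.

For the lower bounds, define $\phi$ on the first coordinates of the nodes by

$$\phi(-4)=0,\qquad\phi(x_1+h)-\phi(x_1)=h|x_1|^{-\beta}.$$

Then $0\le\phi\le C\Lambda_h$, where $\Lambda_h=1$ if $\beta<1$ and $\Lambda_h=\log(1/h)$ if $\beta=1$. Let $\chi$ be Lipschitz, equal to 1 for $\|x\|\le3/2$ and to 0 for $\|x\|\ge7/4$. Let $\mathscr L^h$ be the generator of the chain.

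At nodes with $\|x\|\le5/4$, we have $\mathscr L^h(\chi\phi)=1$. At all other nodes $k\ge1/4$, and $|\mathscr L^h(\chi\phi)|\le C\Lambda_h$ because $\sigma$ vanishes near the support of $\chi$. Therefore

$$\mathscr L^h(\chi\phi)\ge1-C\Lambda_hk.$$

Integration against the invariant measure gives $\bar\gamma^h\ge1/(C\Lambda_h)$. Q.E.D.

**REFERENCES**

[1] Stroock, D.W. and Varadhan, S.R.S. (1971) Diffusion processes with boundary conditions, Comm. Pure Appl. Math., 24, pp. 147-225.

[2] Kushner, H.J. (1978) Approximation methods for the minimum average cost per unit time problem with a diffusion model, Brown University report, AD-A058 056.

[3] Kushner, H.J. and Dupuis, P. (2001) Numerical Methods for Stochastic Control Problems in Continuous Time, 2nd ed., Springer, New York.

[4] Pradhan, S. and Yüksel, S. (2025) Discrete-time approximations of controlled diffusions with infinite horizon discounted and average cost, arXiv:2502.05596.

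[5] Bayraktar, E., Kara, A.D., Pradhan, S. and Yüksel, S. (2026) Reinforcement learning for discounted and ergodic control of diffusion processes, arXiv:2603.13155.

[6] Suresh Kumar, K. and Desai, V. (2024) Small noise perturbations of stochastic ergodic control problems, arXiv:2405.00067.

[7] Kurtz, T.G. and Stockbridge, R.H. (1998) Existence of Markov controls and characterization of optimal Markov controls, SIAM J. Control Optim., 36, pp. 609-653.

[8] Mendiondo, M.S. and Stockbridge, R.H. (1998) Approximation of infinite-dimensional linear programming problems which arise in stochastic control, SIAM J. Control Optim., 36, pp. 1448-1472.

[9] Korda, M., Henrion, D. and Mezić, I. (2021) Convex computation of extremal invariant measures of nonlinear dynamical systems and Markov processes, J. Nonlinear Sci., 31.

[10] Calzola, E., Carlini, E., Dupuis, X. and Silva, F.J. (2021) A semi-Lagrangian scheme for Hamilton-Jacobi-Bellman equations with oblique boundary conditions, arXiv:2109.10228.

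[11] Xu, H. and Yue, X. (2026) A positivity-preserving expectation scheme for Hamilton-Jacobi-Bellman equations with oblique Robin boundary conditions, arXiv:2608.11936.

[12] Diamond, P., Kloeden, P. and Pokrovskii, A. (1995) Interval stochastic matrices: a combinatorial lemma and the computation of invariant measures of dynamical systems, J. Dynam. Differential Equations, 7, pp. 341-364.

[13] Krylov, N.V. (2000) On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, Probab. Theory Related Fields, 117, pp. 1-16.

[14] de Boor, C., Höllig, K. and Riemenschneider, S. (1993) Box Splines, Springer, New York.

[15] Krasovskii, N.N. and Subbotin, A.I. (1988) Game-Theoretical Control Problems, Springer, New York.

[16] Averboukh, Y. (2016) Approximate solutions of continuous-time stochastic games, arXiv:1602.04785.

[17] Dupuis, P. and Ishii, H. (1993) SDEs with oblique reflection on nonsmooth domains, Ann. Probab., 21, pp. 554-580.

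[18] Stroock, D.W. and Varadhan, S.R.S. (1979) Multidimensional Diffusion Processes, Springer, Berlin.

[19] Villani, C. (2009) Optimal Transport: Old and New, Springer, Berlin.

[20] Bass, R.F. (1998) Diffusions and Elliptic Operators, Springer, New York.
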